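\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Accumulation at stationary points cannot be improved to convergence without a curse of dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a function with Lipschitz continuous gradient on a closed set, projected gradient descent (PGD) accumulates at proximally stationary points and decreases a stationarity measure at the dimension-free rate $k^{-1/2}$. Its iterates need not converge. This paper determines how fast a method can be if its iterates must converge. On a closed semialgebraic set of dimension $d\ge2$, and for functions of class $C^q$ with $q\ge2$, the best rate is exactly $k^{-q/(d-1)}$, where $k$ counts evaluations. There is a random function on which every faster method, even a randomized one, accumulates at every point of an arc. In particular, from dimension six on, no method that retains the guarantees of PGD always converges. On bounded-rank matrices, the obstruction persists for strongly convex functions with condition number arbitrarily close to one.
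\end{abstract}

\section{Introduction}
\label{sec:intro}
Throughout, $\E$ is a Euclidean space of dimension $n\ge2$, the set $C\subseteq\E$ is closed, and $x_0\in C$. Given an integer $q\ge2$ and $L,R\in(0,\infty)$, consider functions $f:\E\to\R$ with two properties:
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $f$ is of class $C^q$, and its derivatives of orders $2,\dots,q$ have operator norm at most $L$;
\item\label{A2} the initial sublevel set $\{x\in C\mid f(x)\le f(x_0)\}$ lies in the closed ball $B[x_0,R]$.
\end{enumerate}
The problem of interest is
\begin{equation}
\label{eq:problem}
\min_{x\in C}f(x).
\end{equation}
A point $x\in C$ is \emph{proximally stationary (P-stationary)} for \eqref{eq:problem} if $-\nabla f(x)$ belongs to the proximal normal cone $N^{\mathrm P}_C(x)$. Progress toward stationarity is measured by
\[
\sigma(x):=\dist\bigl(-\nabla f(x),N^{\mathrm P}_C(x)\bigr),
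\]
which equals $\norm{\nabla f(x)}$ if $C=\E$.

Olikier and Waldspurger \cite[Theorem~1.2]{OW} proved that projected gradient descent (PGD) with backtracking accumulates at Bouligand stationary points if $\nabla f$ is continuous, and at P-stationary points if $\nabla f$ is locally Lipschitz continuous. They also showed that these first-order conditions cannot be strengthened. With a suitable constant step size, PGD moreover stays in the initial sublevel set and satisfies
\begin{equation}
\label{eq:pgdrate}
\min_{i\le k}\sigma(x_i)=O(k^{-1/2})
\end{equation}
in every dimension; see section~\ref{sec:comparison}.

The part of this guarantee that could still be improved is the word ``accumulates''. Convergence of the whole sequence is obtained in \cite[Theorem~5.1]{OW} if an accumulation point is isolated, and in \cite{ABS,JKM} under a Kurdyka--{\L}ojasiewicz property. It fails in general \cite{AMA}. However, each known counterexample is built against a particular algorithm. This leaves open the possibility that a safeguard, a restart rule, some randomness, or a different algorithm altogether would always converge while keeping \eqref{eq:pgdrate}.

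This paper rules out that possibility and finds the exact cost of convergence. The class of algorithms is the following.

\begin{definition}
\label{def:method}
A \emph{method} generates query points $\hat x_1,\hat x_2,\ldots\in\E$ and iterates $x_1,x_2,\ldots\in C$. The answer to a query is the \emph{jet} of $f$ at the query point, i.e., its value and its derivatives up to order $q$. The points $x_k$ and $\hat x_{k+1}$ are Borel functions of the first $k$ answers and of a random seed independent of $f$.
\end{definition}

Thus $k$ counts evaluations, and an algorithm that spends several evaluations per iteration repeats its current iterate. A method knows $C$, $x_0$, $L$, and $R$. Its memory and its computations are unrestricted. An \emph{arc} is a set homeomorphic to $[-1,1]$.

\begin{theorem}
\label{thm:main}
Let $C$ be a closed semialgebraic set of dimension $d\ge2$, for example $C=\R^d$.
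\begin{enumerate}[label=(\roman*)]
\item There is a deterministic method such that, for every $x_0\in C$ and every $f$ satisfying \ref{A1} and \ref{A2}, the iterates converge to a P-stationary point of the initial sublevel set and
\[
\sigma(x_k)=O\bigl(k^{-q/(d-1)}\bigr).
\]
The implicit constants depend only on $C$, $q$, $L$, and $R$.
\item Let $(\varepsilon_k)$ be a positive sequence such that
\begin{equation}
\label{eq:fast}
\liminf_{k\to\infty}k^{q/(d-1)}\varepsilon_k=0.
\end{equation}
There are $x_0\in C$ and a random function $f$ satisfying \ref{A1} and \ref{A2} such that, for every method, the following holds almost surely. If $\limsup_k f(x_k)\le f(x_0)$ and $\sigma(x_k)=O(\varepsilon_k)$, then $(x_k)$ accumulates at every point of an arc.
\end{enumerate}
\end{theorem}

The distribution of $f$ in (ii) does not depend on the method, and the constant in $O(\varepsilon_k)$ may depend on $f$ and on the run. The landscape is benign: all stationary points in the initial sublevel set are global minimizers. Theorem~\ref{thm:lower} is a stronger form of (ii) that also covers bounds on the best iterate, such as \eqref{eq:pgdrate}, and subsequences selected with hindsight. For $q=2$, the rate of PGD is therefore compatible with convergence if $d\le5$ and incompatible with it if $d\ge6$.

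For $q=2$, a convergent method exists without any assumption on the closed set, and it needs only the operations that PGD uses.

\begin{theorem}
\label{thm:closed}
Let $C$ be an arbitrary closed set. There is a deterministic method that accesses $f$ through values and gradients, accesses $C$ through at most one projection per query, and has the following property. If $\nabla f$ is $L$-Lipschitz continuous and \ref{A2} holds, then the iterates converge to a P-stationary point of the initial sublevel set and $\sigma(x_k)=O(k^{-2/(n-1)})$. The implicit constant depends only on $n$, $L$, $R$, and $\norm{\nabla f(x_0)}$.
\end{theorem}

By Theorem~\ref{thm:lower}, this rate is optimal for every $C$ with nonempty interior. Two further consequences are derived. On bounded-rank matrices, strong convexity does not remove the obstruction (Corollary~\ref{cor:rank}). Moreover, a dimension-free rate is compatible with convergence exactly when it is slower than every power of $k$ (Corollary~\ref{cor:free}).

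Section~\ref{sec:elements} collects background material and section~\ref{sec:literature} discusses earlier work. The lower bound is proven in section~\ref{sec:lower}. The algorithm behind the upper bounds is defined in section~\ref{sec:trap} and applied in sections~\ref{sec:semialgebraic} and~\ref{sec:closed}. Sections~\ref{sec:examples} and~\ref{sec:comparison} contain the two corollaries, and section~\ref{sec:conclusion} concludes.

\section{Elements of variational analysis and semialgebraic geometry}
\label{sec:elements}
For a function $g$ of class $C^q$, the supremum of the norms of its derivatives of orders $0,\dots,q$ is denoted by $\norm{g}_q$.

\subsection{Projection and stationarity}
Let $P_C(w)$ be the set of points of $C$ nearest to $w$. A vector $v$ belongs to $N^{\mathrm P}_C(x)$ if $x\in P_C(x+\alpha v)$ for some $\alpha>0$ \cite[Example~6.16]{RW}. In particular, $w-x\in N_C^{\mathrm P}(x)$ for all $x\in P_C(w)$. P-stationarity implies Bouligand stationarity, which implies Mordukhovich stationarity. Where $C$ is a smooth submanifold, the three notions coincide and $\sigma$ is the norm of the Riemannian gradient. The lower bound is proven in such a region, so it applies to all three notions.

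\begin{proposition}[{\cite[Proposition~2.4]{OW}}]
\label{prop:fermat}
If $g:\E\to\R$ has a locally Lipschitz continuous gradient and $x$ is a local minimizer of $g|_C$, then $-\nabla g(x)\in N^{\mathrm P}_C(x)$.
\end{proposition}

\subsection{Semialgebraic sets}
Let $A\subseteq\R^n$ be a nonempty semialgebraic set. Four standard facts are used; see \cite[Chapters~2 and~9]{BCR} for the first three and \cite[Chapter~5]{YC} for the last.
\begin{enumerate}[label=(S\arabic*)]
\item\label{S1} Near some of its points, $A$ is a $C^\infty$ submanifold of dimension $\dim A$.
\item\label{S2} In a family of parallel hyperplanes, only finitely many meet $A$ in a set of dimension $\dim A$.
\item\label{S3} If $x$ is in the closure of $A$, then there is a continuous path $c:[0,1]\to\R^n$ with $c(0)=x$ and $c((0,1])\subseteq A$.
\item\label{S4} If $\dim A\le e$, then the intersection of $A$ with a cube of side $r$ can be covered by $K(1+(r/h)^e)$ closed balls of radius $h$. The constant $K$ depends only on $n$ and on the number and degrees of the polynomials describing $A$.
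\end{enumerate}

\section{Convergence and complexity in the literature}
\label{sec:literature}

\subsection{Convergence of the iterates}
The stationarity of the accumulation points of PGD and of the proximal gradient method is studied in \cite{TSP,Pauwels,OW,KY}. Convergence of the whole sequence is usually deduced from a {\L}ojasiewicz-type inequality \cite{AMA,ABS,JKM}. A smooth function with a bounded nonconvergent gradient trajectory is given in \cite{AMA}. Counterexamples for other algorithms, some with convex objectives, appear in \cite{BoltePauwels,Tao,Nesterov}. We know of no earlier result that excludes convergence for all methods with a prescribed rate.

\subsection{Complexity at a prescribed accuracy}
Finding a point with $\norm{\nabla f}\le\varepsilon$ takes of order $\varepsilon^{-2}$ evaluations in high dimension \cite{CDHS}. Up to logarithmic factors, this already holds in every fixed dimension $d\ge6$ when only the initial optimality gap and the Lipschitz constant are bounded \cite{Fixed}. Because of \eqref{eq:pgdrate}, no such bound can exceed $\varepsilon^{-2}$. The larger bound $\varepsilon^{-(d-1)/2}$ implied by Theorem~\ref{thm:main} comes from requiring the outputs at different accuracies to approach one point.

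On a cube, the trapping algorithm of Bubeck and Mikulincer \cite{BM}, as improved by Hollender and Zampetakis \cite[Theorem~4.2]{HZ}, finds an $\varepsilon$-stationary point with $O(\varepsilon^{-(d-1)/2})$ evaluations. Zhou, Sugiyama, and Suzuki \cite{ZSS} develop trapping algorithms under higher smoothness. The exponent $(d-1)/2$ also appears in a lower bound for algorithms with few rounds of adaptivity \cite{ZHTS}. These results concern one prescribed accuracy. Our upper bounds take the idea of trapping from \cite{BM,HZ}. They add convergence across accuracies, general feasible sets, and P-stationarity of the limit.

Three other ideas are borrowed. Hiding a random path is classical in lower bounds for local search \cite{Aldous,Vavasis,BM}, and the argument that a query reveals only one link of a chain is in the spirit of \cite{CDHS}. The accumulated penalties of section~\ref{sec:trap} follow the proof of the Borwein--Preiss variational principle \cite{BorweinPreiss}. The merit function of section~\ref{sec:closed} is the forward-backward envelope \cite{TSP} after a change of variable.

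\section{A function on which no fast method converges}
\label{sec:lower}
The hard function is a small perturbation of a function $f_0$ with degenerate minimizers.

\begin{definition}
\label{def:flat}
A $C^\infty$ function $f_0:\E\to\R$ is \emph{flat in $d$ directions} at $x_0\in C$ if $x_0$ is a global minimizer of $f_0|_C$ and there are $C^\infty$ coordinates $(y,y',y'')\in\R^d\times\R^{d'}\times\R^{n-d-d'}$, defined on an open neighborhood $U$ of $x_0$ and centered at $x_0$, such that
\[
C\cap U=\{y''=0\},\qquad f_0=f_0(x_0)+\tfrac12\norm{y'}^2\ \text{ on }C\cap U.
\]
\end{definition}

If $C$ is a $d$-dimensional $C^\infty$ submanifold near $x_0$, then $f_0=0$ is flat in $d$ directions, with $d'=0$.

\begin{theorem}
\label{thm:lower}
Let $C$ be closed, let $f_0$ be flat in $d\ge2$ directions at $x_0$, let $(\varepsilon_k)$ satisfy \eqref{eq:fast}, and let $\delta>0$. There are $\Delta>0$ and a random $C^q$ function $f$ with $\norm{f-f_0}_q\le\delta$ that has the following properties.
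\begin{enumerate}
\item The set $C_\Delta:=\{x\in C\mid f(x)\le f(x_0)+\Delta\}$ lies in $B[x_0,\delta]$. Its stationary points are the global minimizers of $f|_C$, and they form an arc $\Gamma$.
\item For every method, the following holds almost surely. For every $I\subseteq\N$ such that $x_i\in C_\Delta$ for all $i\in I$ and
\[
\min_{i\in I,\ i\le k}\sigma(x_i)=O(\varepsilon_k),
\]
every point of $\Gamma$ is an accumulation point of $(x_i)_{i\in I}$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main}(ii) follows by taking $x_0$ from \ref{S1}, $f_0=0$, $\delta=\min\{L,R\}$, and $I=\{k\mid x_k\in C_\Delta\}$.

The proof has three parts. The first constructs a random function $F$ of $(t,z)\in\R\times\R^{d-1}$ made of nested valleys running along the $t$-axis. The floor of valley $j-1$ has a slope $s_j$ toward a hyperplane $t=\tau_j$, where it drains into valley $j$. Away from that hyperplane, valley $j$ has a width of order $s_j^{1/q}$ and occupies one of about $s_j^{-(d-1)/q}$ possible positions. Near the hyperplane, it is so shallow that it can zigzag at random as often as desired. The second part shows that a fast method has no time to follow the valley or to find it by searching, so it finds small gradients only near $t=\tau_j$. The third part transfers $F$ to $C$ and lets $\tau_j$ sweep an interval.

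\subsection{First part: construction of the valleys}
Put $m:=d-1$. Fix a sequence $(\tau_j)_{j\ge1}$ in $[-1,1]$ that accumulates at every point of $[-1,1]$. Fix $C^\infty$ functions $\phi$ and $\phi_0$ on $[0,\infty)$ that vanish on $[0,1]$, equal $\exp(-1/(r-1))$ for $r\in(1,\frac32]$, and satisfy
\[
\phi'>0\text{ on }(1,2),\quad \phi=1\text{ on }[2,\infty),\quad
\phi_0'>0\text{ on }(1,\infty),\quad \phi_0(r)=r^2\text{ for }r\ge2.
\]
Note that $\phi\le\phi'$ on $[0,\frac32]$. Define
\[
\psi(u):=\phi(\norm u),\quad \kappa(t):=\phi_0(|t|),\quad
G_0(t,z):=\kappa(t)+\phi_0(\norm z),\quad u_0(t,z):=z,
\]
and $a_0:=1$, $s_0:=1$. For every $j\ge1$, fix an even $C^\infty$ function $b_j$ that is nondecreasing on $[0,\infty)$, zero on $[0,\frac1{2j}]$, constant on $[4,\infty)$, and such that $b_j'\ge1$ on $[\frac1j,3]$.

\paragraph{Stage $j$.}
This stage depends on an integer $k_j\ge j$ and on numbers $s_j,\eta_j>0$, which are deterministic and are chosen below. Put
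\[
T_j:=2k_j+1,\qquad W_j:=\tfrac1{16}(2^jT_j)^{-1/m}.
\]
Let $\Xi_j$ be a maximal subset of $B[0,\frac12]\subseteq\R^m$ whose points are at mutual distances larger than $8W_j$. The closed balls of radius $8W_j$ centered at these points cover $B[0,\frac12]$, so
\begin{equation}
\label{eq:card}
|\Xi_j|\ge(16W_j)^{-m}=2^jT_j.
\end{equation}
Draw $\xi_1,\dots,\xi_{T_j}$ uniformly from $\Xi_j$, independently of each other and of the other stages, and put $\xi_0:=0$.

Divide $[0,\frac1{2j}]$ into consecutive closed intervals $I_0,\dots,I_{T_j}$ of equal length. On each of them, let $\lambda$ be a $C^\infty$ function with values in $[0,1]$ that equals $0$ near the left endpoint and $1$ near the right endpoint. With $\lambda$ evaluated at $|t-\tau_j|$, define a center and a width by
\[
(\gamma_j(t),w_j(t)):=
\begin{cases}
\bigl(0,\ \frac23(1-\lambda)+\lambda W_j\bigr)&\text{if }|t-\tau_j|\in I_0,\\
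\bigl((1-\lambda)\xi_{i-1}+\lambda\xi_i,\ W_j\bigr)&\text{if }|t-\tau_j|\in I_i,\ 1\le i\le T_j,\\
(\xi_{T_j},\ W_j)&\text{if }|t-\tau_j|\ge\frac1{2j}.
\end{cases}
\]
These functions are $C^\infty$ and constant outside a compact interval. Finally, define
\begin{gather*}
u_j:=\frac{u_{j-1}-\gamma_j(t)}{w_j(t)},\qquad
a_j(t):=s_jb_j(t-\tau_j)+\eta_j\Bigl(2-\frac1{1+(t-\tau_j)^2}\Bigr),\\
g_j:=a_j(t)\psi(u_j),\qquad G_j:=G_{j-1}+g_j.
\end{gather*}
\emph{Valley $j$} is the closed set $V_j:=\{(t,z)\mid\norm{u_j(t,z)}\le2\}$.

For every $t$, either $\gamma_j=0$ and $w_j\le\frac23$, or $\norm{\gamma_j}\le\frac12$ and $w_j\le\frac1{16}$. Since $u_{j-1}=\gamma_j+w_ju_j$, it follows that
\begin{align}
\norm{u_j}\le\tfrac32&\implies\norm{u_{j-1}}\le1,\label{eq:N1}\\
\norm{u_j}\le2&\implies\norm{u_{j-1}}\le\tfrac43,\label{eq:N2}\\
\norm{u_j}\le2\text{ and }\norm{u_{j-1}}>1&\implies u_{j-1}=w_ju_j.\label{eq:N3}
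\end{align}
By \eqref{eq:N2}, the valleys are nested. By \eqref{eq:N1},
\begin{equation}
\label{eq:floor}
G_{j-1}=\kappa(t)+a_{j-1}(t)\psi(u_{j-1})\quad\text{where }\norm{u_{j-1}}<\tfrac32.
\end{equation}
The function $\kappa'$ and the derivatives of the two terms of $a_j$ are all nonnegative for $t\ge\tau_j$ and nonpositive for $t\le\tau_j$. Moreover, $|\kappa'(t)|\ge4$ if $|t-\tau_j|\ge3$. Hence, provided that $s_j\le1$,
\begin{equation}
\label{eq:slope}
\kappa'(t)+a_j'(t)\ne0\ \text{ if }t\ne\tau_j,\qquad
|\kappa'(t)+a_j'(t)|\ge s_j\ \text{ if }|t-\tau_j|\ge\tfrac1j.
\end{equation}

\paragraph{Choice of the parameters.}
Assume that the parameters of the stages before $j$ are fixed. These stages have finitely many outcomes, so the next three constants can be chosen to be valid for all outcomes.

First, there is $c_j>0$ such that
\begin{equation}
\label{eq:cj}
\norm{\nabla G_{j-1}}\ge c_j\quad\text{where }\norm{u_{j-1}}\ge\tfrac32.
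\end{equation}
This is clear for $j=1$, and the induction step is Proposition~\ref{prop:induction} below.

Second, there is $K_j\ge1$ such that, for every $C^1$ function $h$ of $t$ alone,
\begin{equation}
\label{eq:Kj}
|\kappa'+h'|\le K_j\norm{\nabla(G_{j-1}+h)}\quad\text{where }\norm{u_{j-1}}<\tfrac32.
\end{equation}
Indeed, write $z=Z(t)+\omega(t)u_{j-1}$ with $\omega:=w_1\cdots w_{j-1}\le1$. The vector field $X:=(1,Z'+\omega'u_{j-1})$ is bounded in this region, and the derivative of $u_{j-1}$ along $X$ is zero. By \eqref{eq:floor} and $\phi\le\phi'$,
\begin{align*}
\ip{\nabla(G_{j-1}+h)}{X}&=\kappa'+h'+a_{j-1}'\psi(u_{j-1}),\\
\norm{\nabla_z(G_{j-1}+h)}&=a_{j-1}\phi'(\norm{u_{j-1}})/\omega\ge a_{j-1}\psi(u_{j-1}).
\end{align*}
Thus any $K_j\ge\sup\norm X+\sup(|a_{j-1}'|/a_{j-1})$ works. The last supremum is finite because $a_{j-1}'$ is bounded and $\inf a_{j-1}>0$.

Third, there is $A_j\ge1$ such that
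\begin{equation}
\label{eq:Aj}
\Bigl\lVert b_j(t-\tau_j)\,\psi\Bigl(\frac{u_{j-1}-\xi}{W}\Bigr)\Bigr\rVert_q\le A_jW^{-q}
\quad\text{for all }\xi\in B[0,\tfrac12],\ W\in(0,\tfrac1{16}].
\end{equation}
This follows from the chain rule. Indeed, the second factor equals $1$ where $\norm z>1$, and the derivatives of $u_{j-1}$ up to order $q$ are bounded where $\norm z\le1$.

Now define
\[
\beta_j:=\tfrac14\min\{c_j,s_{j-1}\},\qquad s_j:=\frac{\beta_jW_j^q}{2A_j}.
\]
Then $s_j$ equals $(2k_j+1)^{-q/m}$ times a positive number that does not depend on $k_j$. By \eqref{eq:fast}, we can choose $k_j\ge j$ such that
\begin{equation}
\label{eq:kj}
j\,\varepsilon_{k_j}<\frac{s_j}{2K_j}.
\end{equation}
Where $b_j(t-\tau_j)\ne0$, we have $u_j=(u_{j-1}-\xi_{T_j})/W_j$. By \eqref{eq:Aj}, the term of $g_j$ proportional to $s_j$ thus has norm at most $\beta_j/2$. The other term is $\eta_j$ times a function of finite norm with finitely many outcomes. Choose $\eta_j$ last, so small that
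\begin{equation}
\label{eq:gj}
\norm{g_j}_q\le\beta_j
\end{equation}
for all outcomes. Since $g_j=a_j$ where $\norm z>2$, we also have $\norm{a_j}_q\le\beta_j$. Finally, $\beta_1\le\frac14$ and $\beta_{j+1}\le s_j/4\le\beta_j/8$, so
\begin{equation}
\label{eq:tails}
s_j\le1,\qquad\sum_{i\ge j}\beta_i\le2\beta_j,\qquad \lim_{j\to\infty}j\,\varepsilon_{k_j}=0.
\end{equation}

\begin{proposition}
\label{prop:induction}
The gradient of $G_j$ is bounded away from zero where $\norm{u_j}\ge\frac32$.
\end{proposition}

\begin{proof}
Since $\norm{\nabla G_j}$ tends to infinity at infinity, it suffices to show that $\nabla G_j$ has no zero in this closed set. If $\norm{u_{j-1}}\ge\frac32$, then $G_j=G_{j-1}+a_j$ locally by \eqref{eq:N2}, so $\norm{\nabla G_j}\ge c_j-\beta_j>0$.

Suppose that $\nabla G_j=0$ at a point where $\norm{u_{j-1}}<\frac32\le\norm{u_j}$. By \eqref{eq:floor}, $\nabla_zG_j$ is a combination of $\nabla\psi(u_{j-1})$ and $\nabla\psi(u_j)$ with positive coefficients. If both vectors are nonzero, then they point in the same direction by \eqref{eq:N3}. Hence both vanish, which means that $\norm{u_{j-1}}\le1$ and $\norm{u_j}\ge2$. Therefore $\partial_tG_j=\kappa'+a_j'$, and $t=\tau_j$ by \eqref{eq:slope}. But then $\norm{u_j}=\frac32\norm{u_{j-1}}\le\frac32$, a contradiction.
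\end{proof}

This completes the induction. Define
\[
F:=G_0+\sum_{j\ge1}g_j.
\]
By \eqref{eq:gj} and \eqref{eq:tails}, $F$ is of class $C^q$ and $\norm{F-G_0}_q\le1$. Moreover, $F\ge G_0$. Since the valleys are nested,
\begin{equation}
\label{eq:outside}
F=G_{j-1}+h_j\quad\text{outside }V_j,\qquad\text{where }h_j:=\sum_{i\ge j}a_i\text{ is deterministic}.
\end{equation}

\begin{proposition}
\label{prop:landscape}
For every outcome, the following statements hold.
\begin{enumerate}
\item If $(t,z)\notin V_j$ and $|t-\tau_j|\ge\frac1j$, then $\norm{\nabla F(t,z)}>j\varepsilon_{k_j}$.
\item The stationary points of $F$ are its zeros. They form the graph of a continuous function $[-1,1]\to\R^m$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:N2}, \eqref{eq:cj}, \eqref{eq:tails}, and \eqref{eq:outside},
\begin{equation}
\label{eq:far}
\norm{\nabla F}\ge c_j-2\beta_j\ge c_j/2\ge s_j\quad\text{where }\norm{u_{j-1}}\ge\tfrac32.
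\end{equation}
At the other points considered in the first statement, \eqref{eq:Kj} and \eqref{eq:slope} give
\[
K_j\norm{\nabla F}\ge|\kappa'+h_j'|\ge s_j-2\beta_{j+1}\ge s_j/2.
\]
The first statement now follows from \eqref{eq:kj}.

For fixed $t$, the sections of the valleys are nested closed balls of radii at most $2(2/3)^j$. Their centers are continuous in $t$ and converge uniformly. Thus $\bigcap_jV_j$ is the graph of a continuous function on $\R$. Off this graph, some $g_j$ is positive, and $\nabla F\ne0$ by \eqref{eq:far}. On the graph, $\norm{u_j}\le1$ for all $j\ge0$ by \eqref{eq:N1} and \eqref{eq:N2}. The nonnegative function $F-\kappa$ therefore vanishes there, and so does its gradient. Hence $F=\kappa$ and $\nabla F=(\kappa',0)$ on the graph, and each vanishes exactly when $|t|\le1$.
\end{proof}

\subsection{Second part: the valleys cannot be found in time}
Call a sequence $p_1,p_2,\ldots$ in $\R^d$ \emph{adaptive} if each $p_i$ is a Borel function of an independent seed and of the jets of $F$ at $p_1,\dots,p_{i-1}$. Let $t(p)$ denote the first coordinate of $p$.

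\begin{proposition}
\label{prop:hidden}
For every adaptive sequence, almost surely, the following holds for all $j$ large enough:
\[
i\le2k_j+1\ \text{ and }\ \norm{\nabla F(p_i)}\le j\varepsilon_{k_j}\implies|t(p_i)-\tau_j|<\tfrac1j.
\]
\end{proposition}

\begin{proof}
Fix $j$ and write $T:=T_j$. Condition on the seed and on all stages other than $j$, so that only $\xi_1,\dots,\xi_T$ remain random. For $1\le i\le T$, define the slab
\[
\Sigma_i:=\{p\mid |t(p)-\tau_j|\in I_0\cup\dots\cup I_i\}.
\]
On a neighborhood of $\Sigma_i$, the function $F$ depends only on $\xi_1,\dots,\xi_i$.

Generate $\tilde p_1,\dots,\tilde p_T$ by the same rule as $p_1,\dots,p_T$, but with modified answers. The $i$th answer is the jet of $F$ if $\tilde p_i\in\Sigma_i$, and the jet of $G_{j-1}+h_j$ otherwise. By induction, $\tilde p_i$ depends only on $\xi_1,\dots,\xi_{i-1}$.

Let $B_i$ be the event $\tilde p_i\in V_j\setminus\Sigma_i$, and condition further on $\xi_1,\dots,\xi_{i-1}$. If $\tilde p_i\notin\Sigma_i$, then, at $t(\tilde p_i)$, the width is $W_j$ and the center is a fixed convex combination of at most two of $\xi_i,\dots,\xi_T$. One of them, say $\xi_l$, has a coefficient at least $\frac12$. Condition on all the others. The inequality
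\[
\norm{u_{j-1}(\tilde p_i)-\gamma_j(t(\tilde p_i))}\le2W_j
\]
then confines $\xi_l$ to a fixed ball of radius $4W_j$, which contains at most one point of $\Xi_j$. By \eqref{eq:card}, $B_i$ has probability at most $2^{-j}/T$.

Thus, with probability at least $1-2^{-j}$, none of $B_1,\dots,B_T$ occurs. In that case, all modified answers are jets of $F$ by \eqref{eq:outside}, so $p_i=\tilde p_i$ for all $i\le T$. Every such point with $|t(p_i)-\tau_j|\ge\frac1j$ lies outside $\Sigma_i$, hence outside $V_j$, and Proposition~\ref{prop:landscape} gives $\norm{\nabla F(p_i)}>j\varepsilon_{k_j}$. The Borel--Cantelli lemma concludes the proof.
\end{proof}

\subsection{Third part: proof of Theorem~\ref{thm:lower}}
Use the coordinates of Definition~\ref{def:flat}. Choose $\rho>0$ so small that the closed coordinate ball of radius $4\rho$ corresponds to a compact subset $U_0$ of $U\cap B[x_0,\delta]$. On $U$, define
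\[
H:=F(y/\rho)+(\norm{y'}^2+\norm{y''}^2)/\rho^2.
\]
Since $F\ge G_0$, the set $\{H<4\}$ is contained in $U_0$. Let $\chi$ be a nondecreasing $C^\infty$ function such that $\chi(u)=u-3$ for $u\le2$ and $\chi(u)=0$ for $u\ge4$. Define $f:=f_0+2\Delta\chi(H)$ on $U$ and $f:=f_0$ elsewhere. The derivatives of $H$ up to order $q$ have deterministic bounds on $U_0$. Hence $\norm{f-f_0}_q\le\delta$ for a small deterministic $\Delta>0$.

As $H(x_0)=F(0)\le1$, we have $f(x_0)+\Delta\le f_0(x_0)-3\Delta$. Since $f_0\ge f_0(x_0)$ on $C$, every point of $C_\Delta$ lies in $U$ and satisfies $H\le\frac32$. In particular, $C_\Delta\subseteq U_0$. On $C\cap\{H<2\}$,
\[
f=f_0(x_0)-6\Delta+2\Delta F(y/\rho)+\bigl(\tfrac12+2\Delta/\rho^2\bigr)\norm{y'}^2.
\]
The Riemannian and coordinate metrics are equivalent on the compact set $C\cap U_0$. Thus there is $c>0$ such that
\begin{equation}
\label{eq:compare}
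\sigma(x)\ge c\bigl(\norm{\nabla F(y/\rho)}+\norm{y'}\bigr)\quad\text{for all }x\in C_\Delta.
\end{equation}
By Proposition~\ref{prop:landscape}, the first statement of the theorem holds with $\Gamma:=\{H=0\}$.

Consider a method. Put $p(x):=y(x)/\rho$ if $x\in U$ and $p(x):=0$ otherwise. The jet of $f$ at $x$ is determined by $x$ and the jet of $F$ at $p(x)$. Therefore
\[
p(x_0),\ p(\hat x_1),\ p(x_1),\ p(\hat x_2),\ p(x_2),\ \dots
\]
is an adaptive sequence whose first $2k+1$ terms include $p(x_0),\dots,p(x_k)$. Fix an outcome for which Proposition~\ref{prop:hidden} holds, and let $I$ be as in the theorem. By \eqref{eq:compare}, for every $j$ large enough, there is $i_j\in I$ such that $i_j\le k_j$ and
\[
\norm{\nabla F(p(x_{i_j}))}+\norm{y'(x_{i_j})}\le j\varepsilon_{k_j}.
\]
The right-hand side tends to zero by \eqref{eq:tails}, so all accumulation points of the bounded sequence $(x_{i_j})$ lie in $\Gamma$. Moreover, $|t(p(x_{i_j}))-\tau_j|<\frac1j$ for all large $j$, by Proposition~\ref{prop:hidden}.

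Let $x\in\Gamma$ and take a subsequence along which $\tau_j\to t(p(x))$. Since $t\circ p$ is injective on $\Gamma$, the points $x_{i_j}$ converge to $x$ along that subsequence. Thus $\Gamma$ lies in the closure of $\{x_i\mid i\in I\}$. As $\Gamma$ has no isolated point, every neighborhood of a point of $\Gamma$ contains infinitely many of these iterates. This proves Theorem~\ref{thm:lower}.\qed

\begin{remark}
If $C=\R^d$, then the last argument applies to $F$ itself, with no restriction on the location of the iterates. The function $F$ is coercive, its derivatives of orders $2,\dots,q$ are bounded, and all its stationary points are global minimizers. Furthermore, by Fubini's theorem, a single realization of the hard function defeats any prescribed countable family of methods, for almost every seed.
\end{remark}

\section{The trapping algorithm}
\label{sec:trap}
This section defines the algorithm used for both upper bounds. Identify $\E$ with $\R^n$. The data are a lower semicontinuous function $\Phi:\R^n\to\R\cup\{\infty\}$, a closed axis-parallel cube $Q_0$ of side $3r_0$, and a point $w_0\in Q_0$ such that
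\begin{equation}
\label{eq:init}
\Phi(w_0)<\infty,\qquad\dist(w_0,\partial Q_0)\ge r_0,\qquad\Phi\ge\Phi(w_0)\ \text{ on }\partial Q_0.
\end{equation}
Put $r_\ell:=2^{-\ell}r_0$ and $\theta_\ell:=(\ell+1)^{-2}$. For $\ell\ge1$, a \emph{cell of level $\ell$} is one of the closed cubes of side $r_\ell$ that subdivide $Q_0$. The \emph{wall} of a cell $D$ is $S(D):=\partial D\cup(D\cap\{w_0\})$. Put also $D_0:=S(D_0):=\{w_0\}$ and $\pi_0:=\norm{\cdot-w_0}^2/r_0$.

Each round builds nested boxes by comparing minima over walls. A penalty pushes later choices away from the boundary of each box. A choice made in the previous round is kept unless it is found to be significantly worse than another one.

\begin{algorithm}
\label{algo:trap}
In round $\nu=1,2,\dots$, set $\varepsilon:=2^{-\nu}$, $N:=2\nu$, and $\delta_\ell:=\varepsilon\theta_\ell r_\ell/15$. For $\ell=1,\dots,N$, perform the following steps.
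\begin{enumerate}
\item The \emph{candidates} are the cells of level $\ell$ contained in $Q_{\ell-1}$. For each candidate $D$, compute an estimate $\tilde m(D)$ of
\[
m(D):=\min_{S(D)}(\Phi+\varepsilon\pi_{\ell-1})
\]
with error at most $\delta_\ell$, where $\tilde m(D)=\infty$ if $m(D)=\infty$.
\item If the cell selected at level $\ell$ in the previous round is a candidate and its estimate is at most $\min\tilde m+5\delta_\ell$, select it again. Otherwise, select a minimizer of $\tilde m$. Call the selected cell $D_\ell$.
\item Let $Q_\ell$ be the intersection of $Q_{\ell-1}$ with the cube of side $3r_\ell$ concentric with $D_\ell$, and let
\[
\pi_\ell:=\pi_{\ell-1}+\theta_\ell\dist(\cdot,D_\ell)^2/r_\ell.
\]
\end{enumerate}
\end{algorithm}

For $\ell\ge1$, the box $Q_\ell$ contains $D_\ell$ and is a union of at most $3^n$ cells of level $\ell$. There are thus at most $6^n$ candidates per level. The sets $D_i$ are convex, $\dist(\cdot,D_i)\le2\sqrt n\,r_i$ on $Q_i$, and $\sum_i\theta_i<2$. Therefore
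\begin{equation}
\label{eq:penalty}
\nabla\pi_\ell\text{ is }\tfrac4{r_\ell}\text{-Lipschitz},\qquad
\norm{\nabla\pi_\ell}\le8\sqrt n\ \text{ on }Q_\ell,\qquad
\operatorname{diam}Q_N\le3\sqrt n\,r_N=3\sqrt n\,r_0\varepsilon^2.
\end{equation}
Define $v_\ell:=\min_{S(D_\ell)}(\Phi+\varepsilon\pi_\ell)$. Then $v_0=\Phi(w_0)$, and $v_\ell=m(D_\ell)$ for $\ell\ge1$.

\begin{proposition}
\label{prop:trap}
In every round, for all $0\le\ell\le\ell'\le N$,
\begin{equation}
\label{eq:trap}
v_{\ell'}\le v_\ell+7\delta_\ell<\infty,\qquad
\Phi+\varepsilon\pi_\ell\ge v_\ell+8\delta_\ell\ \text{ on }\partial Q_\ell.
\end{equation}
\end{proposition}

\begin{proof}
Let $\mu_\ell$ be the minimum of $m$ over the candidates of level $\ell$. Their walls cover $S(D_{\ell-1})$, so $\mu_\ell\le v_{\ell-1}$. The selection rule gives
\[
v_\ell\le\mu_\ell+7\delta_\ell\le v_{\ell-1}+7\delta_\ell.
\]
Since $\delta_\ell\le\delta_{\ell-1}/2$, summing proves the first inequality.

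The second holds for $\ell=0$ by \eqref{eq:init}. Assume it for $\ell-1$ and let $w\in\partial Q_\ell$. If $w\in\partial Q_{\ell-1}$, then
\[
(\Phi+\varepsilon\pi_\ell)(w)\ge v_{\ell-1}+8\delta_{\ell-1}\ge v_\ell-7\delta_\ell+16\delta_\ell.
\]
Otherwise, $w$ lies on the wall of a candidate and $\dist(w,D_\ell)\ge r_\ell$. Hence
\[
(\Phi+\varepsilon\pi_\ell)(w)\ge\mu_\ell+\varepsilon\theta_\ell r_\ell\ge v_\ell-7\delta_\ell+15\delta_\ell.\qedhere
\]
\end{proof}

\begin{proposition}
\label{prop:stable}
For every $\ell$, the cell $D_\ell$ is the same in all sufficiently late rounds. Let $Q_\ell^*$ be the eventual boxes and $w_*$ their unique common point. Then $\Phi(w_*)\le\Phi(w_0)$ and, for every $\ell$,
\begin{equation}
\label{eq:limit}
w_*\in\operatorname{int}Q_\ell^*,\qquad\Phi\ge\Phi(w_*)\ \text{ on }\partial Q_\ell^*.
\end{equation}
Moreover, points chosen arbitrarily in the last box $Q_N$ of each round converge to $w_*$.
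\end{proposition}

\begin{proof}
Assume that $D_0,\dots,D_{\ell-1}$ no longer change. Then the candidates of level $\ell$ and the function $\pi_{\ell-1}$ are fixed. As a function of $\varepsilon\in[0,\infty)$, each $m(D)$ is either identically infinite, or concave and Lipschitz continuous. The finite function $\mu_\ell$ is also concave and Lipschitz continuous. Such functions have a finite right derivative at $0$. Hence the gap $(m(D)-\mu_\ell)/\delta_\ell$ has a limit in $[0,\infty]$ as $\varepsilon\to0$. Call $D$ \emph{good} if this limit is at most $2$.

There are finitely many candidates. Thus, in all sufficiently late rounds, every candidate with gap at most $2$ is good, and every good candidate has gap at most $3$. A minimizer of $\tilde m$ has gap at most $2$, so a change of selection in such a round produces a good cell. A good cell satisfies $\tilde m(D)\le\mu_\ell+4\delta_\ell\le\min\tilde m+5\delta_\ell$, so it is never replaced. By induction, every $D_\ell$ stabilizes. The last assertion follows because $Q_N\subseteq Q_\ell^*$ in all late rounds and $\operatorname{diam}Q_\ell^*\to0$.

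From now on, $D_\ell$ and $\pi_\ell$ denote their eventual values. As $\nu\to\infty$, $v_\ell$ tends to $\bar v_\ell:=\min_{S(D_\ell)}\Phi$. By \eqref{eq:trap}, the sequence $(\bar v_\ell)$ is nonincreasing and $\Phi\ge\bar v_\ell$ on $\partial Q_\ell^*$. The walls $S(D_\ell)$ shrink to $w_*$, so lower semicontinuity gives $\Phi(w_*)\le\bar v_\ell$ for every $\ell$.

It remains to exclude $w_*\in\partial Q_\ell^*$. In that case, for every $\ell'>\ell$, \eqref{eq:trap} would give, in a late round,
\[
\Phi(w_*)+\varepsilon\pi_\ell(w_*)\ge v_{\ell'}+\delta_\ell\ge\Phi(w_*)+\varepsilon\min_{Q_{\ell'}^*}\pi_\ell+\delta_\ell.
\]
Thus $\pi_\ell(w_*)\ge\min_{Q_{\ell'}^*}\pi_\ell+\theta_\ell r_\ell/15$. Letting $\ell'\to\infty$ contradicts the continuity of $\pi_\ell$.
\end{proof}

In the next two sections, each round ends with an output in $C$. The iterate $x_k$ is the latest output available after $k$ queries, or $x_0$ if there is none. Suppose that a round takes $O(\varepsilon^{-a})$ queries, with $a>0$, and that its output satisfies $\sigma=O(\varepsilon)$. Summing the costs over $\varepsilon=2^{-\nu}$ then gives
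\begin{equation}
\label{eq:anytime}
\sigma(x_k)=O(k^{-1/a}).
\end{equation}

\section{Convergence analysis for a semialgebraic set}
\label{sec:semialgebraic}
This section proves Theorem~\ref{thm:main}(i). The limit $x_*$ is shown to satisfy the stronger condition
\begin{equation}
\label{eq:order}
f(x)\ge f(x_*)-o(\norm{x-x_*}^q)\quad\text{as }x\to x_*\text{ in }C.
\end{equation}

Let $\Phi$ equal $f$ on $C$ and $\infty$ elsewhere. Take $w_0:=x_0$ and $r_0:=2R$. By \ref{A2}, condition \eqref{eq:init} holds whenever $x_0$ lies in the central subcube of side $r_0$ of $Q_0$. By \ref{S2}, $Q_0$ can be placed so that each of the countably many hyperplanes containing a facet of a cell meets $C$ in a set of dimension at most $d-1$.

\paragraph{Cost of a round.}
Let $D$ be a candidate of level $\ell$ and $h:=(\delta_\ell/L)^{1/q}$. Apply \ref{S4} to the hyperplane sections of $C$, whose descriptions have uniformly bounded size. This covers $C\cap S(D)$ by $O(1+(r_\ell/h)^{d-1})$ balls of radius $h$. Query their centers. On each ball, the Taylor polynomial of degree $q-1$ differs from $f$ by at most $Lh^q/q!\le\delta_\ell$. Minimize the sum of this polynomial and $\varepsilon\pi_{\ell-1}$ over the part of $C\cap S(D)$ in the ball. The smallest of these minima is a valid estimate $\tilde m(D)$, and computing it requires no further query. Since $q\ge2$, the number of queries in the round is of order at most
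\[
\sum_{\ell=1}^{2\nu}\Bigl(1+\bigl(\varepsilon^{-1/q}\,r_\ell^{1-1/q}(\ell+1)^{2/q}\bigr)^{d-1}\Bigr)=O\bigl(\varepsilon^{-(d-1)/q}\bigr).
\]

\paragraph{Output of a round.}
Query the center $c$ of $Q_N$ and let $f_c$ be the linearization of $f$ at $c$. Output a minimizer $x$ of $f_c+\varepsilon\pi_N$ on $C\cap Q_N$, which is nonempty because $v_N<\infty$. On $Q_N$, we have $|f-f_c|\le\frac92nLr_N^2$. As $r_N=r_0\varepsilon^2$, this is at most $\delta_N$ once $\nu$ exceeds a constant that depends only on $n$, $L$, and $R$. For such $\nu$, the function $f_c+\varepsilon\pi_N$ is at most $v_N+\delta_N$ at $x$. By \eqref{eq:trap}, it is at least $v_N+7\delta_N$ on $C\cap\partial Q_N$. Hence $x$ is interior to $Q_N$ and is a local minimizer of this function on $C$. Proposition~\ref{prop:fermat} and \eqref{eq:penalty} yield
\[
\sigma(x)\le\norm{\nabla f(x)-\nabla f(c)}+\varepsilon\norm{\nabla\pi_N(x)}
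\le3\sqrt n\,Lr_0\varepsilon^2+8\sqrt n\,\varepsilon.
\]
The announced rate follows from \eqref{eq:anytime}.

\paragraph{Stationarity of the limit.}
By Proposition~\ref{prop:stable}, the iterates converge to $x_*:=w_*\in C$, and $f(x_*)\le f(x_0)$. The limit $\sigma(x_k)\to0$ alone would not imply that $x_*$ is Bouligand stationary \cite[\S8]{OW}, so we use \eqref{eq:limit} instead.

Suppose that \eqref{eq:order} fails, and let $T$ be the Taylor polynomial of degree $q$ of $f$ at $x_*$. For some $\eta>0$, the point $x_*$ lies in the closure of the semialgebraic set
\[
\{x\in C\mid T(x)<f(x_*)-\eta\norm{x-x_*}^q\}.
\]
Near $x_*$, we have $f<f(x_*)$ on this set. By \ref{S3}, there is thus a continuous path in $C$ that starts at $x_*$ and satisfies $f<f(x_*)$ at all positive times. For $\ell$ large, it starts in the interior of $Q_\ell^*$ and ends outside $Q_\ell^*$. It therefore meets $\partial Q_\ell^*$ at a positive time, which contradicts \eqref{eq:limit}.

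Hence \eqref{eq:order} holds, and $x_*$ is a local minimizer of $f+\norm{\cdot-x_*}^2$ on $C$. By Proposition~\ref{prop:fermat}, it is P-stationary for \eqref{eq:problem}. This proves Theorem~\ref{thm:main}(i).\qed

\section{Convergence analysis for an arbitrary closed set}
\label{sec:closed}
This section proves Theorem~\ref{thm:closed}. A general closed set may contain no nonconstant path, so the previous argument is unavailable. Algorithm~\ref{algo:trap} is applied instead to an envelope that is finite on $\E$.

The map $z\mapsto w+\nabla f(z)/(2L)$ is a $\frac12$-contraction. Let $\zeta(w)$ be its fixed point; the map $\zeta$ is $2$-Lipschitz continuous. Define
\[
\bar f(w):=\max_{z\in\E}\bigl(f(z)-L\norm{z-w}^2\bigr),\qquad
\Phi(w):=\bar f(w)+L\dist(w,C)^2.
\]
The maximized function is strongly concave, has a $3L$-Lipschitz continuous gradient, and attains its maximum at $\zeta(w)$. Thus $\bar f$ is differentiable, and $\nabla\bar f(w)=2L(\zeta(w)-w)=\nabla f(\zeta(w))$ is $2L$-Lipschitz continuous.

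\begin{proposition}
\label{prop:envelope}
Let $w\in\E$, $x\in P_C(w)$, and $g:=2L(\zeta(w)-x)$. Then
\begin{align}
\Phi(w')&\le\Phi(w)+\ip g{w'-w}+2L\norm{w'-w}^2\quad\text{for all }w'\in\E,\label{eq:upper}\\
\Phi(w)&\ge f(x)+\tfrac1{6L}\norm{\nabla f(x)+2L(w-x)}^2,\label{eq:lowerenv}\\
\sigma(x)&\le\tfrac32\norm g.\label{eq:residual}
\end{align}
\end{proposition}

\begin{proof}
The function $\bar f+L\norm{\cdot-x}^2$ majorizes $\Phi$ and equals it at $w$. Its gradient is $4L$-Lipschitz continuous and equals $g$ at $w$. This proves \eqref{eq:upper}. Inequality \eqref{eq:lowerenv} follows by taking, in the definition of $\bar f(w)$, the point $z$ obtained from $x$ by a gradient ascent step of size $1/(3L)$. Finally, $2L(w-x)\in N_C^{\mathrm P}(x)$ and
\[
\nabla f(x)+2L(w-x)=g+\nabla f(x)-\nabla f(\zeta(w)),
\]
which gives \eqref{eq:residual}.
\end{proof}

\paragraph{Initialization.}
Put $w_0:=x_0-\nabla f(x_0)/(2L)$ and $G:=\norm{\nabla f(x_0)}+LR$. Since $\zeta(w_0)=x_0$, we have $\Phi(w_0)\le f(x_0)$. Let $\Phi(w)\le f(x_0)$ and $x\in P_C(w)$. By \eqref{eq:lowerenv} and \ref{A2}, $x\in B[x_0,R]$. Thus $\norm{\nabla f(x)}\le G$ and $f(x_0)-f(x)\le GR$. Using \eqref{eq:lowerenv} again gives $2L\norm{w-x}\le G+\sqrt{6LGR}\le4G$, and hence $\norm{w-w_0}<4G/L$. Therefore \eqref{eq:init} holds with $r_0:=4G/L$ and $Q_0$ centered at $w_0$.

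\paragraph{Cost of a round.}
Let $D$ be a candidate of level $\ell$. Put $H:=\Phi+\varepsilon\pi_{\ell-1}$ and $M:=2L+\varepsilon/r_\ell$. By \eqref{eq:upper} and \eqref{eq:penalty}, for every $w$ there is a vector $g_w$ such that
\[
H(w')\le H(w)+\ip{g_w}{w'-w}+M\norm{w'-w}^2\quad\text{for all }w'.
\]
On each facet of $D$, place the regular grid that contains its vertices and has mesh
\[
h:=\frac{r_\ell}{\lceil r_\ell\sqrt{8nM/\delta_\ell}\,\rceil}.
\]
Every point $w$ of the facet is a convex combination of grid points within distance $\sqrt n\,h$. One of them satisfies $\ip{g_w}{w'-w}\le0$, and thus $H(w')\le H(w)+\delta_\ell/8$.

At a grid point $w$, one projection gives $\dist(w,C)$. If $\norm{z-\zeta(w)}\le2h$, then $f(z)-L\norm{z-w}^2$ approximates $\bar f(w)$ with error at most $6Lh^2\le\delta_\ell/4$. Let $\tilde m(D)$ be the smallest resulting estimate of $H$ over the grid points and, if $w_0\in D$, the point $w_0$. Then $|\tilde m(D)-m(D)|\le\delta_\ell$, and the point $w(D)$ at which the smallest estimate is attained satisfies
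\begin{equation}
\label{eq:wD}
H(w(D))\le m(D)+\delta_\ell.
\end{equation}

To compute the points $z$, order the grid points $w^1,w^2,\dots$ of a facet so that consecutive ones are at distance $h$. Obtain $z^1$ by $O(1+\log(r_0/h))=O(\nu)$ iterations of the contraction, starting from $x_0=\zeta(w_0)$. Then set $z^{i+1}:=w^{i+1}+\nabla f(z^i)/(2L)$. By induction,
\[
\norm{z^{i+1}-\zeta(w^{i+1})}\le\tfrac12\bigl(\norm{z^i-\zeta(w^i)}+\norm{\zeta(w^i)-\zeta(w^{i+1})}\bigr)\le2h.
\]
Each further grid point thus costs one query and one projection. Since
\[
\frac{8nMr_\ell^2}{\delta_\ell}=120n(\ell+1)^2\Bigl(\frac{2Lr_\ell}\varepsilon+1\Bigr),
\]
the number of queries in the round is of order at most
\[
\sum_{\ell=1}^{2\nu}\Bigl(\nu+(\ell+1)^{n-1}\bigl(1+r_\ell/\varepsilon\bigr)^{(n-1)/2}\Bigr)=O\bigl(\varepsilon^{-(n-1)/2}\bigr).
\]

\paragraph{Output of a round.}
Put $w:=w(D_N)$, output its computed projection $x\in P_C(w)$, and let $g:=2L(\zeta(w)-x)$. By \eqref{eq:wD} and \eqref{eq:trap}, the function $\Phi+\varepsilon\pi_N$ is strictly larger on $\partial Q_N$ than at $w$. If $g\ne0$, then the ray from $w$ in the direction $-g$ meets $\partial Q_N$ at a distance $\rho\in(0,\operatorname{diam}Q_N]$. By \eqref{eq:upper} and \eqref{eq:penalty},
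\[
0<-\rho\norm g+2L\rho^2+8\sqrt n\,\varepsilon\rho.
\]
Together with \eqref{eq:residual}, this gives
\begin{equation}
\label{eq:certificate}
\sigma(x)\le\tfrac32\norm g\le12\sqrt n\,\varepsilon+9\sqrt n\,Lr_0\varepsilon^2.
\end{equation}
The announced rate follows from \eqref{eq:anytime}.

\paragraph{Stationarity of the limit.}
As $\nu\to\infty$, we have $w\to w_*$ by Proposition~\ref{prop:stable} and $g\to0$ by \eqref{eq:certificate}. Hence the outputs $x=\zeta(w)-g/(2L)$ converge to $x_*:=\zeta(w_*)$. The graph of $P_C$ is closed, so
\[
x_*\in P_C(w_*)=P_C\bigl(x_*-\nabla f(x_*)/(2L)\bigr).
\]
Thus $x_*$ is P-stationary. Finally, $f(x_*)\le\Phi(w_*)\le\Phi(w_0)\le f(x_0)$. This proves Theorem~\ref{thm:closed}.\qed

\section{Examples of feasible sets}
\label{sec:examples}
The four sets of sparse vectors and bounded-rank matrices considered in \cite[\S7]{OW} are closed and semialgebraic. Theorem~\ref{thm:main} gives the optimal rate of a convergent method on each of them, provided that its dimension is at least two. For instance, $d=s$ for the vectors with at most $s$ nonzero entries, and $d=r(m_1+m_2-r)$ for
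\[
\R_{\le r}^{m_1\times m_2}:=\{X\in\R^{m_1\times m_2}\mid\operatorname{rank}X\le r\},\qquad 1\le r<m_1\le m_2.
\]
On the latter set, equipped with the Frobenius norm, a lower bound holds even for very well conditioned convex functions.

\begin{corollary}
\label{cor:rank}
Let $C=\R_{\le r}^{m_1\times m_2}$ and $\delta\in(0,1)$. Assume that $d:=r(m_1-r)\ge2$ and that \eqref{eq:fast} holds for this $d$. Then, for some $x_0\in C$, the conclusions of Theorem~\ref{thm:lower} hold with a random function $f$ whose Hessian has all its eigenvalues in $[1-\delta,1+\delta]$ at every point.
\end{corollary}

\begin{proof}
Let $A:=[I_{m_1}\ 0]$ and $f_0(X):=\frac12\norm{X-A}^2$. For $Y\in\R^{(m_1-r)\times r}$ and $Z\in\R^{r\times m_2}$, define
\[
U(Y):=\begin{bmatrix}I_r\\Y\end{bmatrix}(I_r+Y^\top Y)^{-1/2},\qquad
X(Y,Z):=U(Y)\bigl(U(Y)^\top A+Z\bigr).
\]
By the Eckart--Young theorem, $x_0:=X(0,0)$ minimizes $f_0$ on $C$. Near $x_0$, the set $C$ is the manifold of matrices of rank $r$, and $(Y,Z)$ are smooth coordinates on it. Indeed, $Y$ is a smooth function of the column space of $X$, and $Z=U(Y)^\top(X-A)$. These coordinates extend to coordinates of the ambient space. Since $U:=U(Y)$ has orthonormal columns and $AA^\top=I_{m_1}$,
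\[
\norm{X(Y,Z)-A}^2=\norm{(I_{m_1}-UU^\top)A}^2+\norm Z^2=m_1-r+\norm Z^2.
\]
Thus $f_0$ is flat in $r(m_1-r)$ directions at $x_0$. Its Hessian is the identity, and Theorem~\ref{thm:lower} applies.
\end{proof}

For example, consider the $5\times5$ matrices of rank at most two. No method that stays in the initial sublevel set and satisfies \eqref{eq:pgdrate} converges for all strongly convex $C^2$ functions with condition number at most $1.01$.

\section{Comparison with PGD}
\label{sec:comparison}
Let $\Delta_f:=f(x_0)-\min_Cf$, and consider PGD with the constant step size $1/(2L)$:
\[
z_0:=x_0,\qquad z_{i+1}\in P_C\bigl(z_i-\nabla f(z_i)/(2L)\bigr).
\]
The definition of the projection and the Lipschitz continuity of $\nabla f$ give the standard estimates
\[
f(z_{i+1})\le f(z_i)-\tfrac L2\norm{z_{i+1}-z_i}^2,\qquad
\sigma(z_{i+1})\le3L\norm{z_{i+1}-z_i}.
\]
The endpoint of the shortest of the first $k$ steps therefore satisfies $\sigma\le3\sqrt{2L\Delta_f/k}$, which proves \eqref{eq:pgdrate}. The next result characterizes the dimension-free bounds that a convergent method can satisfy.

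\begin{corollary}
\label{cor:free}
Let $q=2$ and let $\varepsilon_k\ge k^{-1/2}$ for all $k\ge1$. The following statements are equivalent.
\begin{enumerate}
\item For every $\E$, every closed $C\subseteq\E$, and every $x_0\in C$, there is a method such that, under \ref{A1} and \ref{A2}, the iterates almost surely converge to a P-stationary point of the initial sublevel set and satisfy $\sigma(x_k)\le6\sqrt{L\Delta_f}\,\varepsilon_k$ for all $k\ge1$.
\item For every $a>0$, $k^a\varepsilon_k\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
If the second statement fails for some $a$, then \eqref{eq:fast} holds for every $d>1+2/a$. Theorem~\ref{thm:main}(ii) with $C=\R^d$ then contradicts the first statement.

Assume the second statement. Alternate the queries of PGD with those of the method of Theorem~\ref{thm:closed}, starting with PGD. If $z_1=z_0$, then $x_0$ is P-stationary and is kept forever. Otherwise, let $x_k$ be the latest output of the second method if there is one and the right-hand side of \eqref{eq:certificate} is at most $L\norm{z_1-z_0}\varepsilon_k$. This threshold is at most $\sqrt{2L\Delta_f}\,\varepsilon_k$. If the test fails, let $x_k$ be the endpoint of the shortest of the $\lceil k/2\rceil$ steps of PGD, for which $\sigma\le6\sqrt{L\Delta_f/k}$. The required bound holds in both cases. The right-hand side of \eqref{eq:certificate} is $O(k^{-2/(n-1)})=o(\varepsilon_k)$, so the test succeeds for all large $k$. Hence $(x_k)$ has the limit given by Theorem~\ref{thm:closed}.
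\end{proof}

\section{Conclusion}
\label{sec:conclusion}
The notion of stationarity in the guarantee of \cite{OW} was known to be the best possible at first order. Theorem~\ref{thm:main} shows that, from dimension six on, accumulation is also the best possible conclusion for any method as fast as PGD. An additional hypothesis, such as a Kurdyka--{\L}ojasiewicz property, is thus needed in every convergence theorem for such a method. Higher derivatives do not remove the obstruction. On $\R^d$, the rate $k^{-(q-1)/q}$ of regularized Taylor methods \cite{BGMST} is incompatible with convergence as soon as $d>1+q^2/(q-1)$.

The convergent methods given here serve to locate the threshold and are not meant for practical use. Two questions remain. First, their objective values need not decrease monotonically; can the optimal rate be attained by a convergent descent method? Second, is the exponent in Corollary~\ref{cor:rank} sharp for well conditioned strongly convex functions?

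\end{document}
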